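# Exact Convergence Rates for the Smooth Good-Turing Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The occupancy probability (OP) of order $k$ is the mass of the symbols that a sample contains exactly $k$ times. In practice it is often estimated by the smooth Good-Turing scheme of Gale and Sampson, which fits a power law to the frequencies of frequencies. We ask whether this scheme recovers the power law when the source truly follows Zipf's law. It does not. For every Zipf exponent $s>1$, the fitted slope converges to an explicit wrong value. We then follow this error through the complete procedure. We locate its switching point, and show that it is $\sqrt n$-consistent in Euclidean norm if and only if $s>5/3$. For $s<5/3$ it is polynomially worse than a hybrid estimator with no smoothing. Nevertheless, its Kullback-Leibler loss is asymptotically optimal, including the constant, among all estimators based on the frequencies of frequencies, even those designed for the true distribution. We also introduce a correction that makes the slope consistent.

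**Keywords:** Simple Good-Turing, Occupancy Probability, Zipf's Law, Smoothing, Competitive Estimation

## 1. Introduction

Let $X^n$ consist of $n$ independent draws from a distribution $p$ on a countable alphabet. The Good-Turing (GT) estimator infers the mass of the symbols seen $k$ times from the number of symbols seen $k+1$ times. That number becomes unreliable as $k$ grows. One remedy is a hybrid, which changes to maximum likelihood (ML) above a threshold. The other is to smooth the counts.

Painsky (2022) derived convergence guarantees for the GT, ML and hybrid estimators. He noted that the popular smoothing scheme of Gale and Sampson (1995) rests mainly on heuristics and experiments, and that it tends to underestimate the missing mass. This scheme fits a straight line on a log-log plot, so Zipf's law should be its most favorable case. Does it find the correct line there? If not, does the resulting estimator suffer?

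In this work we answer both questions for Zipf's law with exponent $s=1/\alpha>1$. Our contributions are the following:

- The fitted slope converges to $-(1+\alpha)+\delta$, whereas the true slope is $-(1+\alpha)$. We give a formula for $\delta$, prove that it is always positive, and show how to remove it.
- The procedure abandons the GT estimate at a count of order $(n^\alpha/\log n)^{1/(3+\alpha)}$. We provide the exact coefficient.
- For $\alpha\ge3/5$, its squared error, summed over all $k$, is of order $n^{-(6-4\alpha)/(3+\alpha)}(\log n)^{2\alpha/(3+\alpha)}$, again with an exact coefficient.
- Its Kullback-Leibler (KL) loss is asymptotic to the number of distinct counts divided by $2n$. No estimator based on the frequencies of frequencies does better.

Sections 2 and 3 present the background and the model. Sections 4 to 7 treat the four results in order, and Section 8 discusses their scope. The longer proofs appear in the appendices.

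## 2. Previous Work

Let $N_u$ be the count of the symbol $u$ in $X^n$. The frequencies of frequencies (FoF's) and the OP's are

$$\Phi_k=\sum_u \mathbb 1(N_u=k),\qquad M_k=\sum_u p(u)\mathbb 1(N_u=k).$$

The GT estimator (Good, 1953) is $\hat M_k^{GT}=(k+1)\Phi_{k+1}/n$, and the ML estimator is $\hat M_k^{ML}=k\Phi_k/n$. The hybrid $\hat M^{hyb}$ with threshold $K$ uses the former for $k\le K$ and the latter for $k>K$ (Drukh and Mansour, 2005). Painsky (2022) showed that $K=n^{2/5}$ gives a worst-case mean squared error (MSE) of $O(n^{-4/5})$ for each $k$. Yi and You (2026) recently determined the minimax order for each $k$, using a linear filter of neighboring FoF's.

The Gale-Sampson (GS) procedure, known as *Simple Good-Turing*, is global and nonlinear. Call $k\ge1$ *occupied* if $\Phi_k>0$. For an occupied $k$, let $G_k^-$ and $G_k^+$ be the distances to the previous and the next occupied counts. By convention, $G_k^-=k$ for the smallest occupied count and $G_k^+=G_k^-$ for the largest. The procedure has four steps.

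1. *Averaging* (Church and Gale, 1991). Set $Z_k=2\Phi_k/(G_k^-+G_k^+)$.

2. *Regression.* Fit $\log S(k)=\text{const}+\hat b\log k$ to $\log Z_k$ by least squares over the occupied counts. Stopping here gives the smooth GT estimator
$$\hat M_k^{SGT}=(k+1)S(k+1)/n. \tag{1}$$

3. *Switching.* Define
$$x_k=(k+1)\frac{\Phi_{k+1}}{\Phi_k},\qquad y_k=(k+1)\frac{S(k+1)}{S(k)},\qquad \sigma_k^2=(k+1)^2\frac{\Phi_{k+1}}{\Phi_k^2}\Big(1+\frac{\Phi_{k+1}}{\Phi_k}\Big).$$
Let $\tau$ be the first occupied $k$ with $\Phi_{k+1}=0$ or $|x_k-y_k|\le z\sigma_k$. Here $z>0$ is fixed, usually $1.96$. Set $k^*=x_k$ for $k<\tau$ and $k^*=y_k$ for $k\ge\tau$. Let $\tilde M_0=\Phi_1/n$ and $\tilde M_k=k^*\Phi_k/n$, which is zero for unoccupied $k\ge1$.

4. *Normalization.* Set $\hat M_0^{GS}=\tilde M_0$ and $\hat M_k^{GS}=\nu\tilde M_k$ for $k\ge1$, where $\nu$ makes the total equal to one.

Gale and Sampson regard the fit as usable when $\hat b<-1$. We are not aware of any earlier limit theorem for $\hat b$, $\tau$ or $\hat M^{GS}$.

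Several related facts are known. The behavior of $\Phi_k$ under power laws, for fixed $k$, goes back to Karlin (1967). It leads to the discounting rule $(k-\alpha)\Phi_k/n$ (Ohannessian and Dahleh, 2012), which Favaro et al. (2016) identified as a smoothed GT estimator. The bias of log-log least squares is well documented by simulation (Clauset et al., 2009). Krapivsky and Redner (2013) counted the distinct degrees in a power-law network by treating the FoF's as Poisson variables. We use a rigorous version of that approximation.

For the KL loss, Acharya et al. (2013) obtained the worst-case rate $n^{-1/2}$ up to logarithmic factors. Falahatgar et al. (2017) gave upper bounds for discounting under power laws. Hao and Orlitsky (2019) constructed an estimator whose loss is at most the number of distinct counts divided by $n$, up to logarithmic factors. Under Zipf's law, we obtain the exact constant and a matching lower bound for each individual distribution.

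## 3. Problem Statement

Fix $0<\alpha<1$ and a positive distribution on $\{1,2,\dots\}$ that satisfies

$$p(u)=c\,u^{-1/\alpha}\big(1+O(1/u)\big). \tag{2}$$

This includes the Zipf and Zipf-Mandelbrot laws with exponent $s=1/\alpha$. We assume (2) everywhere except in Proposition 7. Define

$$A=\alpha(cn)^\alpha,\qquad \beta=\frac1{1+\alpha},\qquad \rho=A^\beta.$$

For $1\ll k\lesssim\rho$, the mean of $\Phi_k$ is about $Ak^{-1-\alpha}$. Hence the slope that the regression should find is $-(1+\alpha)$, and $\rho$ is the count at which the FoF's become of order one.

We measure the simultaneous error over all $k\ge0$ by

$$\|\hat M-M\|^2=\sum_k(\hat M_k-M_k)^2,\qquad D_{KL}(M\|\hat M)=\sum_kM_k\log\frac{M_k}{\hat M_k}.$$

The first is the loss behind the additive risk of Painsky (2022). The second is the excess log-loss over an oracle that knows $p$ but must assign equal probabilities to symbols with equal counts (Orlitsky and Suresh, 2015).

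All limits are as $n\to\infty$, and limits of random variables are in probability. We write $\sim$ when a ratio tends to one, and "whp" for an event whose probability tends to one.

## 4. The Slope of the Smooth Good-Turing Estimator

Least squares gives every occupied count the same weight, and most occupied counts are of order $\rho$. The regression is therefore governed by FoF's that stay of order one, however large the sample is.

### 4.1 The Limiting Slope

Let $\Lambda$ have the density

$$w_\beta(x)=\frac{\beta}{\Gamma(1-\beta)}(1-e^{-x})\,x^{-1-\beta},\qquad x>0. \tag{3}$$

It represents the mean of $\Phi_k$ at a randomly chosen occupied $k$. Given $\Lambda=x$, let $Y,G_1,G_2$ be independent. Here $Y$ is Poisson$(x)$ conditioned to be positive, and $\mathrm P(G_i>j)=e^{-jx}$ for integers $j\ge0$. Differentiating the normalizing constant in (3) gives

$$\mathbb E\log\Lambda=\psi(1-\beta)+1/\beta,\qquad \operatorname{Var}(\log\Lambda)=\psi'(1-\beta)+1/\beta^2, \tag{4}$$

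where $\psi$ is the digamma function.

We allow a general response $g(\Phi_k,G_k^-,G_k^+)$ in place of $\log Z_k$. Its local bias is

$$B_g(x)=\mathbb E\big[g(Y,G_1,G_2)\mid\Lambda=x\big]-\log x.$$

**Theorem 1** *Suppose $|g(j,a,b)|\le C\log(j+a+b)$ for all positive integers $j,a,b$. The number of occupied counts is asymptotic to $\Gamma(1-\beta)\rho$. The regression with response $g$ satisfies $\log S(\rho)=O_P(1)$ and*

$$\hat b\to-(1+\alpha)+\delta_g,\qquad \delta_g=-(1+\alpha)\,\frac{\operatorname{Cov}\big(B_g(\Lambda),\log\Lambda\big)}{\psi'(1-\beta)+1/\beta^2}. \tag{5}$$

The proof is given in Appendix B.

### 4.2 The Sign of the Bias

Write $B$ and $\delta$ for the GS response $g(j,a,b)=\log(2j/(a+b))$. Two applications of Jensen's inequality pull in opposite directions. The logarithm of a random count is biased downward, while minus the logarithm of a random gap is biased upward. Appendix C shows that their effects on the slope never cancel.

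**Theorem 2** *For every $0<\alpha<1$ we have $0<\delta<\alpha/2$.*

In particular, the limiting slope is wrong, yet it passes the check $\hat b<-1$. A rough quadrature of (5), which no proof uses, gives a limit of about $-1.45$ instead of $-1.5$ for $s=2$. As $s\downarrow1$ it gives about $-1.94$ instead of $-2$.

Although $\delta$ is small, the line is anchored at $\rho$ and is extrapolated back to small counts. For fixed $k$, Theorem 1 gives $S(k+1)=\rho^{1+\alpha-\delta+o_P(1)}$. By Lemmas 9 and 10 in Appendix A, $nM_k$ is asymptotic to a positive multiple of $A=\rho^{1+\alpha}$. We obtain the following corollary.

**Corollary 3** *For every fixed $k\ge0$, the estimator (1) underestimates the OP by a power of $n$:*

$$\hat M_k^{SGT}/M_k=n^{-\alpha\delta/(1+\alpha)+o_P(1)}.$$

Skipping the averaging step does not help. For $g=\log j$, the local bias gains the term $\mathbb E[\log((G_1+G_2)/2)\mid\Lambda=x]$. This term strictly decreases in $x$, so $\delta_g>\delta$.

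### 4.3 A Consistent Regression

By (5), it suffices to find a response with $B_g\equiv0$.

**Proposition 4** *Replace $\log Z_k$ by $g^*(\Phi_k,G_k^-)$, where*

$$g^*(j,a)=-\gamma-\int_0^1 j(1-v)^{j-1}\log(a-1+v)\,dv$$

*and $\gamma$ is Euler's constant. Then $\hat b\to-(1+\alpha)$ for every $0<\alpha<1$.*

**Proof** Consider a Poisson process of rate $x$ on $(0,\infty)$. The index of its first nonempty unit interval and the number of points in that interval are distributed as $(G_1,Y)$. Given these, the first arrival is $G_1-1$ plus the minimum of $Y$ uniform variables. The logarithm of the first arrival has mean $-\gamma-\log x$, so $B_{g^*}\equiv0$. Finally, $g^*(j,1)=\psi(j+1)$ and $|g^*(j,a)|\le\gamma+\log a$ for $a\ge2$, so Theorem 1 applies. ∎

## 5. The Switching Point

We return to the original procedure. Put $\hat a=-1-\hat b$, which converges to $\alpha-\delta\in(0,1)$. Since $y_k=k(1+1/k)^{-\hat a}$, whp

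$$d_k\triangleq y_k-(k-\alpha)\in[\alpha-\hat a,\ \alpha-\hat a+1/k]\quad\text{for all }k\ge1. \tag{6}$$

The GT value $x_k$ fluctuates around $k-\alpha$. Thus, for large $k$, each test in Step 3 tries to detect a discrepancy of about $\delta$. One nonsignificant test ends the use of GT permanently. This happens while the discrepancy is still about $\sqrt{2\log k}$ standard deviations, as Appendix D proves.

**Theorem 5** *For every fixed $z>0$,*

$$\tau\sim\kappa\triangleq\left(\frac{(3+\alpha)\,\delta^2A}{4\log A}\right)^{1/(3+\alpha)}. \tag{7}$$

To first order, the significance level has no effect on the switching point.

## 6. The Squared Error of the Gale-Sampson Estimator

Beyond $\tau$, every symbol receives about $\delta/n$ more mass than the rule $(k-\alpha)/n$ would give it. There are about $A\kappa^{-\alpha}/\alpha$ such symbols, so the total surplus is about

$$\varepsilon_n\triangleq\frac{\delta A}{\alpha n\kappa^{\alpha}}\asymp n^{-\frac{3-2\alpha}{3+\alpha}}(\log n)^{\frac{\alpha}{3+\alpha}}.$$

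Normalization removes this surplus proportionally, so mostly from the frequent symbols. Appendix E makes this precise.

**Theorem 6** *We have $1-\nu\sim\varepsilon_n$, and*

$$\|\tilde M-M\|=(1+o_P(1))\frac{\alpha\,\varepsilon_n}{\sqrt{(1+2\alpha)\kappa}}+O_P(n^{-1/2}), \tag{8}$$

$$\|\hat M^{GS}-M\|=(1+o_P(1))\,\|p\|\,\varepsilon_n+O_P(n^{-1/2}), \tag{9}$$

*where $\|p\|^2=\sum_up(u)^2$. Hence $\|\hat M^{GS}-M\|=O_P(n^{-1/2})$ if and only if $\alpha<3/5$. For comparison, the hybrid with threshold $1\le K\le n^{1/4}$ satisfies*

$$\|\hat M^{hyb}-M\|^2=O_P\left(\frac{AK^{2-\alpha}+A^2K^{-1-2\alpha}}{n^2}+\frac1n\right). \tag{10}$$

The threshold $K=n^{1/4}$ needs no knowledge of $p$, and gives $O_P(n^{-(6-3\alpha)/4}+n^{-1})$. This is polynomially smaller than $\varepsilon_n^2$ for every $\alpha>3/5$. As $s\downarrow1$, the squared-error exponent tends to $-1/2$ for GS, against $-3/4$ for this hybrid bound.

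The polynomial gap is created in the normalization step, but omitting that step still leaves a gap. For $\alpha\ge3/4$, the square of (8) exceeds the bound (10) at $K=A^{1/(3+\alpha)}$ by a factor of order $(\log n)^{(1+2\alpha)/(3+\alpha)}$.

Outside the model (2), the procedure has no uniform guarantee, in contrast with the hybrid.

**Proposition 7** *Over all countable distributions, $\liminf_n\sup_p\mathbb E(\hat M_1^{GS}-M_1)^2\ge1/16$. The bound is witnessed by distributions for which $\hat b<-1$ whp.*

**Proof** Give one symbol mass $1/2$, and spread the rest evenly over $n^3$ symbols. Whp no light symbol repeats, so the occupied counts are $1$ and some $N\sim n/2$. Then $Z_1\to2$ and $Z_N=1/(N-1)$. Thus $\hat b=-\log(Z_1(N-1))/\log N$ tends to $-1$, and is below $-1$ whp. Since $\Phi_2=0$, we have $\tau=1$, $y_1\to1$, $y_N\sim N$ and $\nu\to1/2$. Therefore $\hat M_1^{GS}\to1/4$, while $M_1\to0$. ∎

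## 7. The KL Loss of the Gale-Sampson Estimator

The picture changes under the KL loss. A symbol seen $k$ times has a probability that is uncertain by about $\sqrt k/n$. As a result, a typical occupied count contributes an unavoidable loss of $1/(2n)$ on average. Appendix F shows that the sum of these contributions dominates every error found above.

**Theorem 8** *The GS estimator satisfies*

$$D_{KL}(M\|\hat M^{GS})\sim\Gamma\Big(\frac{\alpha}{1+\alpha}\Big)\frac{\rho}{2n}. \tag{11}$$

*Conversely, let $\hat M$ be any probability vector that is a function of $(\Phi_k)_{k\ge1}$, where the function may depend on $n$ and on $p$. For every $\eta>0$, whp $D_{KL}(M\|\hat M)$ is at least $1-\eta$ times the right-hand side of (11).*

## 8. Discussion and Conclusions

Under Zipf's law, the GS regression is inconsistent. Its error determines the switching point and, for $s\le5/3$, the simultaneous squared error. It has no first-order effect on the log-loss, where the procedure is optimal for each distribution in the model. These results support the complete procedure for language modeling. They argue against reading its slope as an estimate of the exponent, or using (1) on its own.

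Our results for the model (2) are asymptotic and hold in probability, and we report no simulations. Since $\delta$ is small, it dominates the $1/k$ term in (6) at the switching point only for very large samples. Assumption (2) is stronger than regular variation and excludes finite alphabets. Finally, Proposition 4 establishes consistency without a rate. The exact squared error of the corrected procedure remains open.

## Appendix A - Preliminaries

Let $\lambda_u=np(u)$ and $\pi_k(x)=e^{-x}x^k/k!$. Constants may depend on $p$. By (2), $(c/p(u))^\alpha=u+O(1)$. Therefore, uniformly in $x>0$,

$$\#\{u:\lambda_u>x\}=Ax^{-\alpha}/\alpha+O(1). \tag{12}$$

If $f$ has finite total variation and $f(x)=O(x)$ at zero, integration by parts gives

$$\sum_uf(\lambda_u)=A\int_0^\infty f(x)x^{-1-\alpha}dx+O(\mathrm{TV}(f)). \tag{13}$$

For $k\ge1$ define $m_{k,i}=\sum_u(\lambda_u-k+\alpha)^i\pi_k(\lambda_u)$ and $\mu_k=m_{k,0}$. For fixed $i$, the summand has a bounded number of monotone pieces and supremum $O(k^{(i-1)/2})$. Its integral in (13) is $\Gamma(k-\alpha)/k!$ times the $i$th central moment of a Gamma$(k-\alpha)$ variable. Hence

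$$\mu_k=A\frac{\Gamma(k-\alpha)}{k!}+O(k^{-1/2}),\qquad m_{k,1}=O(1). \tag{14}$$

For $k=O(\rho)$ we also have

$$\mu_k\asymp Ak^{-1-\alpha},\qquad m_{k,2}=O(k\mu_k),\qquad m_{k,4}=O(k^2\mu_k). \tag{15}$$

Let $T(x)=\#\{u:N_u>x\}$. Markov's inequality and $p(u)\le Cu^{-1/\alpha}$ give

$$\mathbb ET(x)\le\sum_u\min(1,\lambda_u/x)\le CAx^{-\alpha}. \tag{16}$$

**The Poisson model.** The total variation distance between Bin$(n,q)$ and Poisson$(nq)$ is at most $q$ (Barbour and Hall, 1984). Apply this to the total count of the symbols $u>\log n$, whose mass tends to zero. Their counts can then be coupled to agree, whp, with independent Poisson$(\lambda_u)$ variables. The other symbols have counts above $n^{3/4}$ whp, under either law. So the sets $\{u:N_u=k\}$, $0\le k\le n^{3/4}$, agree in the two models whp. We may therefore prove statements in probability about these sets using independent Poisson counts.

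**Lemma 9** *Whp, the following hold.*

*(i) $\Phi_k=\mu_k(1+O(\kappa^{-1/2}))$ for all $1\le k\le\kappa\log n$.*

*(ii) $|N_u-\lambda_u|\le\sqrt{N_u}\log n$ whenever $\max(N_u,\lambda_u)\ge\kappa/2$.*

*(iii) $\Phi_k\le C$ for all $k>n^{3/4}$.*

**Proof** In (i) we have $\mu_k\ge\kappa^{3/2}$, so Bernstein's inequality in the Poisson model and a union bound suffice.

For (ii), the probability that some symbol with $\lambda_u\le1$ reaches the count $j=\lceil\kappa/2\rceil$ is at most $\sum_u\lambda_u/j!=n/j!\to0$. There are at most $n$ other symbols. By Bernstein's inequality, whp all of them satisfy $|N_u-\lambda_u|\le C(\sqrt{\lambda_u\log n}+\log n)$. This proves (ii) in both models.

Finally, (ii) and (12) give $\Phi_k\le CAk^{-1/2-\alpha}\log n+O(1)=O(1)$ for $k>n^{3/4}$. ∎

Define $U_k=nM_k-(k-\alpha)\Phi_k=\sum_{u:N_u=k}(\lambda_u-k+\alpha)$.

**Lemma 10** *For any deterministic $K\ge1$,*

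$$\sum_{k\ge1}U_k^2=O_P(n),\qquad \sum_{k\ge K}\Phi_k^2=O_P(A^2K^{-1-2\alpha}+n). \tag{17}$$

*In the Poisson model, for $k\ge0$,*

$$n^2\,\mathbb E(\hat M_k^{GT}-M_k)^2=(k+1)^2\mu_{k+1}+(k+1)(k+2)\mu_{k+2}. \tag{18}$$

**Proof** In both models, $\sum_u\mathbb E[(\lambda_u-N_u+\alpha)^2;N_u\ge1]\le4n$. In the Poisson model this reads $\sum_km_{k,2}\le4n$, and $\mathbb EU_k^2\le m_{k,2}+m_{k,1}^2$. This handles $k\le n^{3/4}$. For larger $k$, use Cauchy-Schwarz and Lemma 9(iii).

The second bound follows from $\sum_{k\ge1}\Phi_k\le n$, Lemma 9(iii), and the Poisson-model inequality $\mathbb E\Phi_k(\Phi_k-1)\le\mu_k^2$.

For (18), sum the variances of the independent centered variables $(k+1)\mathbb 1(N_u=k+1)-\lambda_u\mathbb 1(N_u=k)$. ∎

We also need the local structure at counts of order $\rho$. Fix $J\ge1$. The *window* $\Pi_r$ has rows $0,\dots,J-1$. Row $j$ contains the *marks* $(\lambda_u-r+\alpha)/\sqrt r$ of the symbols with $N_u=r+j$. Let $\Pi^{(x)}$ have $J$ independent rows, each containing a Poisson$(x)$ number of independent standard normal marks.

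**Lemma 11** *Let $F(t,\Pi)$ be bounded, and continuous in $t$ and the marks for any given row sizes. For a fixed integer $d\ge1$ and $0<\epsilon<1$,*

$$\frac d\rho\sum_{r\in d\mathbb Z\cap[\epsilon\rho,\rho/\epsilon]}F(r/\rho,\Pi_r)\to\int_\epsilon^{1/\epsilon}\mathbb EF\big(t,\Pi^{(t^{-1-\alpha})}\big)\,dt.$$

**Proof** Work in the Poisson model. Suppose $r/\rho\to t$ and $r'/\rho\to t'\ne t$. Each symbol independently contributes at most one point to the two windows, with probability $q_u=O(\rho^{-1/2})$. Also $\sum_uq_u=O(1)$. By the inequality of Le Cam (1960), the pair of windows is within total variation $\sum_uq_u^2\to0$ of a Poisson process with the same mean measure.

Apply (13) to $\pi_{r+j}(x)\mathbb 1(x\le r-\alpha+y\sqrt r)$, and use the central limit theorem for Gamma variables. The mean measure of each row of $\Pi_r$ converges weakly to $t^{-1-\alpha}$ times the standard normal law. Thus the two windows converge jointly to independent limits. By bounded convergence, the mean of the displayed sum tends to the integral and its variance tends to zero. ∎

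## Appendix B - A Proof for Theorem 1

All sums here are over occupied counts. Let $\theta=\alpha/3$ and $\Xi_k=\max(\Phi_k,G_k^-,G_k^+,k/\rho,\rho/k)$. We first show that

$$\mathbb E\sum_k\Xi_k^\theta=O(\rho). \tag{19}$$

For $i\in\mathbb Z$, let $D_i$ be the number of occupied counts in $I_i=(2^{i-1}\rho,2^i\rho]$. By (16),

$$\mathbb E\sum_{k\in I_i}\Phi_k\le C2^{-\alpha i}\rho,\qquad \mathbb ED_i\le C\rho\min(2^i,2^{-\alpha i})\le C\rho2^{-\alpha|i|}.$$

Moreover, $\sum_{k\in I_i}G_k^-\le2^i\rho$. Hölder's inequality now gives

$$\mathbb E\sum_{k\in I_i}\Big(\Phi_k+G_k^-+\frac k\rho+\frac\rho k\Big)^\theta\le(\mathbb ED_i)^{1-\theta}\big(C2^{|i|}\rho\big)^\theta\le C\rho\,2^{-\alpha|i|/3}.$$

Summing over $i$ and using $\sum_k(G_k^+)^\theta\le2\sum_k(G_k^-)^\theta$ proves (19).

Let $\varphi$ be a polynomial of degree at most two in two variables. We claim that

$$\frac1\rho\sum_k\varphi\Big(\log\frac k\rho,\ g(\Phi_k,G_k^-,G_k^+)\Big)\to\Gamma(1-\beta)\,\mathbb E\varphi\big(-\beta\log\Lambda,\ g(Y,G_1,G_2)\big). \tag{20}$$

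Each summand is $O(\Xi_k^{\theta/2})$. By (19), the terms with $\Xi_k>L$ contribute $O(L^{-\theta/2})$ in expected absolute value.

Apart from the two extreme occupied counts, each term with $\Xi_k\le L$ is a bounded function of $k/\rho$ and the window $[k-L,k+L]$. So Lemma 11 applies. In $\Pi^{(x)}$ the central row is nonempty with probability $1-e^{-x}$. Given this, its size and its two gaps, truncated at $L$, are distributed as those of $(Y,G_1,G_2)$. The substitution $t=x^{-\beta}$ turns $(1-e^{-x})\,dt$ into $\Gamma(1-\beta)w_\beta(x)\,dx$. Letting $L\to\infty$ proves (20). The limit is integrable by (19) and monotone convergence.

Taking $\varphi=1$ counts the occupied values. The other monomials show that the regression coefficients, with regressor $\log(k/\rho)$, converge. The intercept is $\log S(\rho)$. The slope tends to

$$\frac{\operatorname{Cov}\big(-\beta\log\Lambda,\ \log\Lambda+B_g(\Lambda)\big)}{\beta^2\operatorname{Var}(\log\Lambda)},$$

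which is (5). ∎

## Appendix C - A Proof for Theorem 2

Let $q=1-e^{-x}$, and let $\mathbb E_x$ denote expectation given $\Lambda=x$. Then $B=B_1-B_2$, where

$$B_1(x)=-\log q-\mathbb E_x\log\frac{G_1+G_2}2,\qquad B_2(x)=\log\frac xq-\mathbb E_x\log Y.$$

**Step 1: $e^xB(x)$ is strictly decreasing.** The sum $G_1+G_2$ equals $j+2$ with probability $(j+1)q^2e^{-jx}$. With $f(t)=t\log((t+1)/2)$, expansion in powers of $e^{-x}$ gives

$$B_1(x)=\sum_{j\ge1}c_je^{-jx},\qquad c_j=\frac1j-\big(f(j+1)-2f(j)+f(j-1)\big).$$

Since $f''(t)=(t+1)^{-1}+(t+1)^{-2}$, the second difference equals

$$\int_{-1}^1(1-|v|)f''(j+v)\,dv=\sum_{i\ge0}\left(\frac{(j+1)^{-2i-1}}{(i+1)(2i+1)}+\frac{(j+1)^{-2i-2}}{i+1}\right)<\sum_{l\ge1}(j+1)^{-l}=\frac1j.$$

So all $c_j$ are positive, and $e^xB_1(x)$ is strictly decreasing.

Next, $\mathbb E_xY=x/q$, so $B_2(x)=\min_{a>0}\mathbb E_x[Y/a-1-\log(Y/a)]$. Therefore

$$e^xB_2(x)=\frac{x}{1-e^{-x}}\ \min_{a>0}\sum_{j\ge1}\frac{x^{j-1}}{j!}\Big(\frac ja-1-\log\frac ja\Big).$$

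Both factors are nonnegative and nondecreasing in $x$. This completes the step.

**Step 2: $B$ takes values in an interval of length less than one.** Telescoping gives $0\le B_1\le\sum_jc_j=\gamma+\log2-1<0.28$. Also,

$$\mathbb E_x\frac1Y\le\mathbb E_x\frac2{Y+1}=\frac{2(q-xe^{-x})}{xq}\le\frac{2q}x.$$

By Jensen's inequality, $0\le B_2\le\log(\mathbb E_xY\cdot\mathbb E_xY^{-1})\le\log2<0.70$.

**Step 3: $\mathbb EB(\Lambda)>0$ for $1/2\le\beta<1$.** Direct integration against (3) gives

$$\mathbb Ee^{-j\Lambda}=(j+1)^\beta-j^\beta,\qquad \mathbb Et^Y=1-(1-t)^\beta.$$

First take $\beta=1/2$. We have $c_1=1-2\log\frac32>0.189$ and $c_2=\frac12-3\log2+4\log\frac32>0.042$. Hence

$$\mathbb EB_1>0.189(\sqrt2-1)+0.042(\sqrt3-\sqrt2)>0.091.$$

We bound the three terms of $\mathbb EB_2$ separately. By (4), $\mathbb E\log\Lambda=2-\gamma-2\log2<0.037$. By convexity of $t^{-3/2}$,

$$-\mathbb E\log(1-e^{-\Lambda})=\sum_{j\ge1}\frac{\sqrt{j+1}-\sqrt j}j\le\sqrt2-1+\frac{\sqrt3-\sqrt2}2+\int_{5/2}^\infty\frac{dt}{2t^{3/2}}<1.206.$$

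Let $H_j$ be the $j$th harmonic number. The generating function of $Y$ gives $\mathrm P(Y=1)=1/2$, and

$$\mathbb EH_Y=\int_0^1\frac{1-\mathbb Et^Y}{1-t}dt=2,\qquad \mathbb E\frac1Y=\int_0^1\frac{\mathbb Et^Y}t\,dt=2-2\log2.$$

The standard inequality $\log j\ge H_j-\gamma-1/(2j)$ has slack $\gamma-1/2$ at $j=1$. Thus $\mathbb E\log Y\ge\frac34-\frac\gamma2+\log2>1.154$. Altogether,

$$\mathbb EB_2<0.037+1.206-1.154=0.089<\mathbb EB_1.$$

Now take $\beta>1/2$. By Step 1 and the case just proved, either $B$ is positive everywhere, or it changes sign once, from positive to negative, at some $x_1$. In the latter case $B(x)(x/x_1)^{1/2-\beta}\ge B(x)$ for all $x$. Integrating against $w_{1/2}$ proves the claim.

**Step 4: conclusion.** Let $\bar B=\mathbb EB(\Lambda)>0$. By Step 1, $e^x(B(x)-\bar B)$ is strictly decreasing. Since $B-\bar B$ has mean zero, it changes sign exactly once, from positive to negative, at some $x_0$. Therefore

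$$\operatorname{Cov}(B(\Lambda),\log\Lambda)=\mathbb E\big[(B(\Lambda)-\bar B)\log(\Lambda/x_0)\big]<0,$$

and $\delta>0$.

Step 2 gives $\operatorname{Var}B(\Lambda)<1/4$. By (4), $\operatorname{Var}(\log\Lambda)>(1-\beta)^{-2}=(1+\alpha)^2/\alpha^2$. Applying Cauchy-Schwarz to (5) gives $\delta<\alpha/2$. ∎

## Appendix D - A Proof for Theorem 5

Consider $k\le2\kappa$, where $\mu_k\ge\kappa^2$ for large $n$. By Lemma 9, whp all these counts and their successors are occupied. Define

$$\omega_k=k\sqrt{2\mu_k},\qquad \xi_k=\frac{(k+1)\Phi_{k+1}-(k-\alpha)\Phi_k}{\omega_k},\qquad h_k=\frac{\mu_k}{\omega_k}.$$

The switching condition $|x_k-y_k|\le z\sigma_k$ is equivalent to

$$\big|\xi_k-d_kh_k\Phi_k/\mu_k\big|\le z\sigma_k\Phi_k/\omega_k. \tag{21}$$

By Lemma 9(i), whp the right-hand side is uniformly bounded, and equals $z+o(1)$ for $k\ge\sqrt\kappa$. By (7) and (14), $h_k\ge\kappa^{3/4}$ for $k<\sqrt\kappa$, and uniformly for $\sqrt\kappa\le k\le2\kappa$,

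$$\delta h_k\sim(\kappa/k)^{(3+\alpha)/2}\sqrt{2\log\kappa}. \tag{22}$$

Fix $0<\epsilon<1/2$. We study the variables $\xi_k$ in the Poisson model.

**No early switch.** Each $\xi_k$ is a sum of independent terms of size $O(1/\kappa)$, and has mean $m_{k,1}/\omega_k=o(1)$. Its variance is at most $((k+1)^2\mu_{k+1}+k^2\mu_k)/\omega_k^2$. This is bounded, and is $1+o(1)$ for $k\ge\sqrt\kappa$.

By Bernstein's inequality and a union bound, whp $\xi_k\le\log n$ for all $k<\sqrt\kappa$, and $\xi_k\le(1+\epsilon)\sqrt{2\log\kappa}$ for all $\sqrt\kappa\le k\le\kappa$. By (6), $d_k\ge\delta-o_P(1)$ uniformly. Since $(1-\epsilon)^{-(3+\alpha)/2}>1+\epsilon$, whp (21) fails for every $k\le(1-\epsilon)\kappa$.

**No late switch.** Let $I$ be the set of even integers in $[(1+\epsilon)\kappa,(1+2\epsilon)\kappa]$. Condition on the $\sigma$-field $\mathcal F$ generated by all $\lfloor N_u/2\rfloor$. A symbol with $N_u\in\{k,k+1\}$ then takes the value $k+1$ with probability $\lambda_u/(\lambda_u+k+1)$, independently of the other symbols. In particular, the $\xi_k$, $k\in I$, are conditionally independent.

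By Lemma 9, whp each $\xi_k$ involves $(2+o(1))\mu_k$ symbols, and all these probabilities are $1/2+o(1)$. This event is $\mathcal F$-measurable. On it, the conditional variance of $\xi_k$ is $1+o(1)$, and its Berry-Esseen error is $O(\mu_k^{-1/2})=O(1/\kappa)$. The conditional mean is

$$\frac1{\omega_k}\sum_u\mathbb 1\big(N_u\in\{k,k+1\}\big)\frac{(k+1)(\lambda_u-k+\alpha)}{\lambda_u+k+1}.$$

Its second moment is at most $(m_{k,2}+m_{k,1}^2)/\omega_k^2=O(1/\kappa)$. So whp it lies in $[-1,1]$ for at least half of the indices in $I$.

By (22), there is $\eta>0$ such that $(dh_k)^2/2\le(1-2\eta)\log\kappa$ for all $k\in I$ and $0\le d\le(1+\epsilon)\delta$. For a deterministic $d$ in this range and each of the indices above, the Berry-Esseen theorem gives

$$\mathrm P\big(|\xi_k-dh_k|\le z/2\mid\mathcal F\big)\ge\kappa^{-1+2\eta-o(1)}-O(1/\kappa)\ge\kappa^{-1+\eta}.$$

The conditional probability that no index succeeds is at most $\exp(-\epsilon\kappa^\eta/5)$. Hence whp, for every multiple $d$ of $1/\log n$ in the range, some $k\in I$ succeeds.

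This simultaneous statement transfers to the original sample. There we choose the grid point $d$ nearest to $\alpha-\hat a$. Since $h_k=O(\sqrt{\log n})$ on $I$, (6) and Lemma 9(i) give $d_kh_k\Phi_k/\mu_k=dh_k+o(1)$. Thus (21) holds for some $k\in I$, and $\tau\le(1+2\epsilon)\kappa$ whp. ∎

## Appendix E - A Proof for Theorem 6

Whp $k^*\Phi_k=(k+1)\Phi_{k+1}$ for all $1\le k<\tau$. Since $\sum_kk\Phi_k=n$,

$$\sum_{k\ge1}k^*\Phi_k-(n-\Phi_1)=\tau\Phi_\tau-\sum_{k\ge\tau}(k-y_k)\Phi_k. \tag{23}$$

Theorem 5, Lemma 9 and (12) give $\tau\Phi_\tau\sim A\kappa^{-\alpha}$ and $\sum_{k\ge\tau}\Phi_k\sim A\kappa^{-\alpha}/\alpha$. By (6), $k-y_k\to\alpha-\delta$ uniformly in $k\ge\tau$. So (23) is asymptotic to $n\varepsilon_n$. As $\Phi_1=o_P(n)$, we obtain $1-\nu\sim\varepsilon_n$.

For $k<\tau$, the error of $\tilde M_k$ is that of GT. By (18),

$$n^2\sum_{k<\tau}(\tilde M_k-M_k)^2=O_P(A\kappa^{2-\alpha})=o_P(A^2\kappa^{-1-2\alpha}).$$

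For $k\ge\tau$,

$$n(\tilde M_k-M_k)=d_k\Phi_k-U_k, \tag{24}$$

where $d_k\to\delta$ uniformly. By Lemma 9(i),

$$\sum_{\tau\le k\le\kappa\log n}\Phi_k^2\sim\frac{A^2\kappa^{-1-2\alpha}}{1+2\alpha}.$$

The remaining $\Phi_k$ and all the $U_k$ are controlled by (17). The triangle inequality gives (8).

Next, $\|M\|^2=\sum_{u,v}p(u)p(v)\mathbb 1(N_u=N_v)$. For $u\ne v$ we have $\mathrm P(N_u=N_v)\to0$, so $\|M\|\to\|p\|$. Together with (8) and $\tilde M_0\to0$, this shows that $\|\hat M^{GS}-\tilde M\|\sim\|p\|\varepsilon_n$. The main term of (8) is $o(\varepsilon_n)$, and (9) follows.

Finally, $n(\hat M_k^{ML}-M_k)=\alpha\Phi_k-U_k$. We apply (17) for $k>K$. For $k\le K$, (14) and (18) give a total of $O(AK^{2-\alpha}+K^{5/2})$, and $K^{5/2}\le n$. This proves (10). ∎

## Appendix F - A Proof for Theorem 8

We use the representation

$$nD_{KL}(M\|\hat M)=\sum_k\ell(nM_k,n\hat M_k),\qquad \ell(x,y)=x\log\frac xy-x+y=\int_x^y\frac{t-x}t\,dt\ge0. \tag{25}$$

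### The upper bound

Let $v_k=n\tilde M_k$. By (18) and Lemma 9(i),

$$\sum_{k<\tau}\frac{(v_k-nM_k)^2}{v_k}=O_P(\kappa^2).$$

In this range $v_k\ge\kappa^3$ whp, so $nM_k/v_k\to1$ uniformly. For occupied $k\ge\tau$, Lemma 9(ii) gives $nM_k\sim k\Phi_k\sim v_k$ uniformly. For unoccupied $k$, both $M_k$ and $\hat M^{GS}_k$ vanish. Since $\nu\to1$, (25) yields

$$2nD_{KL}(M\|\hat M^{GS})=(1+o_P(1))\sum_{k:v_k>0}\frac{(n\hat M_k^{GS}-nM_k)^2}{v_k}.$$

We split the error using (24). In this squared weighted norm:

- the GT errors contribute $O_P(\kappa^2)$;
- the terms $d_k\Phi_k$ contribute $O_P(\sum_{k\ge\tau}\Phi_k/k)=O_P(A\kappa^{-1-\alpha})=O_P(\kappa^2\log n)$;
- normalization contributes $(1-\nu)^2\sum_{k\ge1}v_k=O_P(n\varepsilon_n^2)$.

All three are $o_P(\rho)$, because for $\alpha<1$,

$$\frac{5\alpha-3}{3+\alpha}<\frac{2\alpha}{3+\alpha}<\frac{\alpha}{1+\alpha}.$$

Put $Q_k=U_k^2/(k\Phi_k)$, with $Q_k=0$ if $\Phi_k=0$. By the triangle inequality, it remains to prove

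$$\sum_{k\ge1}Q_k\le(\Gamma(1-\beta)+o_P(1))\rho. \tag{26}$$

Cauchy-Schwarz gives $Q_k\le V_k\triangleq k^{-1}\sum_{u:N_u=k}(\lambda_u-k+\alpha)^2$. Fix $0<\epsilon<1$. We use the Poisson model in the first two of the following ranges.

*Counts $k<\epsilon\rho$.* Conditioning on $N_u=k$ makes $\Phi_k$ stochastically larger. Chebyshev's inequality thus gives $\mathrm P(\Phi_k<\mu_k/2\mid N_u=k)\le4/\mu_k$. Splitting on the event $\Phi_k<\mu_k/2$,

$$\mathbb EQ_k\le\frac{2\,\mathbb EU_k^2}{k\mu_k}+\frac{4\,\mathbb EV_k}{\mu_k}\le C,$$

with $C$ independent of $\epsilon$. This range contributes at most $C\epsilon\rho$ in expectation.

*Counts $\epsilon\rho\le k\le\rho/\epsilon$.* By (15), $\mathbb EV_k^2\le(m_{k,2}^2+m_{k,4})/k^2\le C_\epsilon$. So truncating $Q_k$ at $L$ costs at most $C_\epsilon/L$ per term in expectation. With $J=1$, $Q_k$ is the squared sum of the marks of $\Pi_k$ divided by their number. Lemma 11 gives

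$$\frac1\rho\sum_k\min(Q_k,L)\to\mathbb E\min(\zeta^2,L)\int_\epsilon^{1/\epsilon}\big(1-e^{-t^{-1-\alpha}}\big)dt\le\Gamma(1-\beta), \tag{27}$$

where $\zeta$ is standard normal.

*Counts $k>\rho/\epsilon$.* By Lemma 9(ii), whp the sum of these $V_k$ is at most

$$2\sum_{u:\lambda_u>\rho/(2\epsilon)}\frac{(\lambda_u-N_u+\alpha)^2}{\lambda_u}.$$

By (12), its expectation is at most $C\epsilon^\alpha\rho+O(1)$.

Letting $L\to\infty$ and then $\epsilon\to0$ proves (26).

### The lower bound

Fix $\epsilon$, $J$ and $L$. Consider the disjoint windows $[r,r+J)$ with $r\in J\mathbb Z\cap[\epsilon\rho,\rho/\epsilon]$. For an occupied $k$ in such a window, let $\Sigma_k$ be the sum of its marks. Then

$$nM_k=(r-\alpha)\Phi_k+\sqrt r\,\Sigma_k.$$

Define $\hat\Sigma_k$ by the same relation with $\hat M_k$ in place of $M_k$. It is a function of the FoF's.

The integral in (25) shows that $\ell(x,y)\ge\min\{(x-y)^2,a^2\}/(2(x+a))$ for every $a>0$. Take $a^2=Lr\Phi_k$. By Lemma 9(ii), $nM_k+a\sim r\Phi_k$ uniformly. Therefore

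$$2nD_{KL}(M\|\hat M)\ge(1-o_P(1))\sum_rW_r,\qquad W_r=\sum_{\substack{r\le k<r+J\\ \Phi_k>0}}\min\left\{\frac{(\Sigma_k-\hat\Sigma_k)^2}{\Phi_k},L\right\}.$$

In the original sampling model, condition on the $\sigma$-field $\mathcal G$ generated by the FoF's and all $\lfloor N_u/J\rfloor$. This reveals the symbols in each window and the row sizes, but not the assignment of symbols to rows. The multinomial probability factorizes over the windows, so the assignments are conditionally independent. As $0\le W_r\le JL$,

$$\sum_rW_r=\sum_r\mathbb E[W_r\mid\mathcal G]+O_P(\sqrt\rho).$$

Within a window, an assignment has conditional probability proportional to $\prod_u(\lambda_u/r)^{N_u-r}$. Whp every window contains at most $\log n$ symbols. Indeed, in the Poisson model a window contains $j$ or more with probability at most $C_{\epsilon,J}^j/j!$. By Lemma 9(ii), whp all these symbols satisfy $|\lambda_u/r-1|\le\rho^{-1/3}$. On this $\mathcal G$-measurable event, the assignment in each window is uniform up to a factor $1+o(1)$.

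Under a uniform assignment, a row of size $j$ is a uniform $j$-subset of the window. Define

$$\Psi_j(\Pi)=\inf_{y\in\mathbb R}\ \operatorname*{ave}_{|I|=j}\ \min\Big\{\Big(j^{-1/2}\sum_{i\in I}\zeta_i-y\Big)^2,\ L\Big\},$$

where $\zeta_i$ are all the marks of $\Pi$ and the average runs over their $j$-subsets. Let $F(\Pi)$ be the sum of $\Psi_j(\Pi)$ over the nonempty rows, with $j$ the row size. We have shown that, whp and uniformly in $r$,

$$\mathbb E[W_r\mid\mathcal G]\ge F(\Pi_r)-o(1).$$

The function $F$ is bounded and continuous. Lemma 11 with $d=J$ gives

$$\frac{2n}\rho D_{KL}(M\|\hat M)\ge\int_\epsilon^{1/\epsilon}\frac1J\,\mathbb EF\big(\Pi^{(t^{-1-\alpha})}\big)dt-o_P(1). \tag{28}$$

By symmetry, the integrand is the expected contribution of the first row. As $J\to\infty$, the number of marks in $\Pi^{(x)}$ tends to infinity. By the law of large numbers for U-statistics, the empirical law of $j^{-1/2}\sum_{i\in I}\zeta_i$ over the $j$-subsets converges weakly to the standard normal law. The functions $v\mapsto\min\{(v-y)^2,L\}$ are bounded and Lipschitz uniformly in $y$. Hence

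$$\Psi_j\to\inf_y\mathbb E\min\{(\zeta-y)^2,L\}=\mathbb E\min(\zeta^2,L),$$

where the equality holds because the normal density is symmetric and unimodal.

By bounded convergence, the integral in (28) tends to the limit in (27) as $J\to\infty$. That limit tends to $\Gamma(1-\beta)$ as $L\to\infty$ and $\epsilon\to0$. This proves the converse. Since $\hat M^{GS}$ is itself a function of the FoF's, the two bounds together give (11). ∎
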